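\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\Was}{\mathsf{W}_2}
\newcommand{\tX}{\widetilde X}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{PhaseLift for a Single Coded Diffraction Pattern:\\
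Uniform Recovery on Incoherent Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded diffraction imaging reconstructs an object from the Fourier intensities of randomly masked copies of it.
For an $n$-dimensional signal, the standard guarantees for PhaseLift use at least order $\log n$ masks, and hence that many exposures of the same object.
Many experiments allow only one.

We prove that one exposure is enough when the mask is finer than the object by a logarithmic factor.
Let the object lie in a known $n$-dimensional subspace of $\C^N$ with coherence $\mu$; pixelated and band-limited objects have $\mu=1$.
Take one mask with i.i.d.\ centered sub-Gaussian entries and any prescribed set of $m\ge C\mu n\log N$ distinct frequencies.
With high probability, PhaseLift recovers all objects in the subspace simultaneously, up to a global phase, with dimension-free stability and with a small constant fraction of outliers allowed.
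For noiseless data, a spectrally initialized gradient iteration converges linearly.
Stable recovery by PhaseLift persists if only $\mathcal O(n)$ randomly chosen intensities are kept.
For pixelated objects the required mask size $N\asymp n\log n$ is optimal: no mask of smaller order, random or not, is uniformly stable with a dimension-free condition number.
The proof reveals the mask in an order dictated by a multiscale code of the worst signal, and bounds the resulting bias by the entropy of the code.
\end{abstract}

\section{Introduction}

A detector placed far from an illuminated object measures the squared modulus of a Fourier transform.
These data need not determine the object, and they can be hard to invert even when they do.
A common remedy is to multiply the object by known masks.
In the coded diffraction pattern (CDP) model of Cand\`es, Li, and Soltanolkotabi~\cite{CLS}, a signal $x\in\C^n$ is observed through
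\begin{equation}\label{eq:multi}
y_{k,\ell}=|\langle f_k,D_\ell x\rangle|^2,\qquad 1\le k\le n,\quad 1\le\ell\le L,
\end{equation}
where the $f_k$ are the Fourier vectors and the $D_\ell$ are independent random diagonal matrices.

The convex program PhaseLift~\cite{CSV} recovers a fixed signal from~\eqref{eq:multi} once $L$ is large enough.
The sufficient number of masks was $\mathcal O(\log^4n)$ in~\cite{CLS} and $\mathcal O(\log^2n)$ in the work of Gross, Krahmer, and Kueng~\cite{GKK}.
Huang and Li~\cite{HL} reached $L=\mathcal O(\log n)$, that is, $\mathcal O(n\log n)$ intensities, which matches a lower bound for erasure masks.
At the same rate, Cai, Jin, Wu, and Xia~\cite{CJWX} proved stability for a fixed signal, with a loss of $\log^2n$ in the error.

Each mask in~\eqref{eq:multi} is a separate exposure.
A sample that moves, or is destroyed by the beam, can be exposed only once, and so experimenters have developed methods with a single random mask.
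Randomized probe imaging illuminates a band-limited object with a finer random field~\cite{Lev20}, and has been demonstrated at a free electron laser~\cite{Lev26}.
Hu et al.~\cite{Hu} reconstruct complex objects from one CDP with learned image priors.

Much less has been proved about one mask.
The arguments of~\cite{CLS,GKK,HL,CJWX} average over independent masks, and their golfing schemes spend fresh masks at every step.
For one oversampled pattern, uniqueness~\cite{Fan} and local convergence~\cite{CF} are known under constraints on the phases of the object.
The closest global result that we know is due to Qu, Zhang, Eldar, and Wright~\cite{QZEW}, whose random convolution model is equivalent to one Gaussian mask and a band-limited object.
They recover a fixed signal from $n\operatorname{polylog}n$ intensities times a signal-dependent factor, which can be as large as $n$.

Our starting point is the lower bound in~\cite{GKK,HL}.
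It holds because every pixel of the object has to meet about $\log n$ independent mask values.
It does not require these values to arrive in different exposures.
A single mask with $\log n$ cells per pixel supplies just as many, and it too produces $n\log n$ intensities.
This suggests the following question.
\begin{quote}
\textbf{\textit{Can the logarithm be moved from the number of exposures to the resolution of the mask, so that one diffraction pattern with $\mathcal O(n\log n)$ intensities suffices?}}
\end{quote}

We show that it can.
For a known $n$-dimensional subspace of $\C^N$ with coherence $\mu$, any prescribed $C\mu n\log N$ pixels of one pattern suffice, with high probability over a centered sub-Gaussian mask.
The guarantee is uniform over the subspace, and the noise amplification is an absolute constant.
For pixelated objects, no design of the mask achieves this with fewer than order $n\log n$ cells.

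The main step is to prove that the Fourier coefficients of \emph{every} masked signal in the subspace have an almost Gaussian histogram.
The worst signal depends on the mask.
We describe it by a code that runs from large entries to small ones, and we reveal each mask entry as soon as the code has located the corresponding signal entry.
Large entries need only a short description, so the mask entries that they meet are barely biased.
Small entries need a long description but carry little weight.
The two effects balance at the cost of one logarithm, and what remains is a martingale.

Several ingredients have precedents.
Cherapanamjeri and Nelson~\cite{CN} ordered coordinates by size to prove a uniform Gaussian law for $\mathcal O(\log^5n)$ independent randomized Hadamard transforms.
Bartl and Mendelson~\cite{BM} studied uniform Wasserstein bounds for matrices with independent rows.
Our sequential coupling is Marton's~\cite{Mar}, and charging selection bias to information scale by scale appears in~\cite{AAV}.
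The square-summability of our code lengths is in the spirit of Talagrand's ellipsoid theorem~\cite{Tal}.

\subsection{Problem Setup}\label{sec:setup}

\paragraph{Signal Model.}
Let $\G=\mathbb Z_{N_1}\times\mathbb Z_{N_2}\times\mathbb Z_{N_3}$ be a grid with $N$ cells.
Trivial factors are allowed, so the grid has dimension one, two, or three.
The object is $Ux$, where $x\in\C^n$ is unknown, $n\ge2$, and $U\in\C^{N\times n}$ is a fixed known matrix with orthonormal columns.
Write $V$ for its range and $u_j^*$ for its rows.
The coherence of $V$ is
\[
\mu:=\frac Nn\max_{j\in\G}\|u_j\|_2^2\ \ge1 .
\]
Two examples have $\mu=1$.
For \emph{pixelated objects}, $\G$ is tiled by $n$ translates of a box with $K=N/n$ cells, and $V$ consists of the functions that are constant on each box.
For \emph{band-limited objects}, $V$ is spanned by any $n$ characters of $\G$.
We impose no condition on $x$.

\paragraph{Random Mask Model.}
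There is one mask, $D=\diag(d)$ with $d=(d_j)_{j\in\G}$.

\begin{assumption}\label{ass:mask}
The entries $d_j$ are i.i.d.\ real or complex random variables and, for some $M>0$,
\[
\E d_j=0,\qquad \E|d_j|^2=1,\qquad \E\exp(|d_j|^2/M^2)\le2 .
\]
\end{assumption}

This covers random signs, uniform phases, Gaussian masks, and the octanary and erasure masks of~\cite{CLS,GKK,HL}.

\paragraph{Single-Pattern Measurements.}
Fix a set $\Omega\subset\G$ of $m$ distinct frequencies before the mask is drawn.
Let $W\in\C^{m\times N}$ have entries $W_{kj}=\exp(-2\pi\mathrm i\sum_{a=1}^3k_aj_a/N_a)$ for $k\in\Omega$ and $j\in\G$.
Put $A=WDU$, and denote its rows by $a_k^*$.
With an arbitrary error vector $e\in\mathbb R^m$, we observe
\[
y=\mA(xx^*)+e,\qquad\text{where}\quad \mA(Z):=(a_k^*Za_k)_{k\in\Omega}.
\]

\paragraph{PhaseLift Program.}
We use the formulation of Cand\`es and Li~\cite{CL}, which needs neither the signal energy nor the noise level:
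\begin{equation}\label{eq:PL}
\text{minimize }\ \|\mA(Z)-y\|_1\quad\text{subject to }\ Z\succeq0 .
\end{equation}

\subsection{Main Theorems}

Throughout, $\|\cdot\|_*$ is the trace norm and $\alpha:=10^{-5}$.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, under Assumption~\ref{ass:mask}, there is $C=C(M)$ with the following property.
If $\omega\ge1$ and
\begin{equation}\label{eq:rate}
m\ge C\,\omega\,\mu\,n\log N,
\end{equation}
then on an event $\mE$ of probability at least $1-N^{-\omega}$ we have $\|A\|_\op^2\le2m$ and
\begin{equation}\label{eq:lower}
\|Z-xx^*\|_*\le\frac{25}m\,\|\mA(Z-xx^*)\|_1\qquad\text{for all }x\in\C^n,\ Z\succeq0 .
\end{equation}
On $\mE$, for all $x$ and $e$, every solution $\widehat Z$ of~\eqref{eq:PL} satisfies
\begin{equation}\label{eq:robust}
\|\widehat Z-xx^*\|_*\le\frac{100}m\min_{|S|\le\alpha m}\ \sum_{k\in\Omega\setminus S}|e_k| .
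\end{equation}
In particular, $\widehat Z=xx^*$ whenever at most $\alpha m$ intensities are corrupted.
\end{theorem}

If the detector pixels may be chosen at random, a linear number of them is enough.

\begin{theorem}\label{thm:linear}
There are absolute constants $C_0,c_0>0$ with the following property.
In the setting of Theorem~\ref{thm:main}, fix a mask in $\mE$ and draw $k_1,\dots,k_{m'}$ independently and uniformly from $\Omega$, where $m'\ge C_0n$.
With probability at least $1-e^{-c_0m'}$,
\[
\|Z-xx^*\|_*\le\frac{C_0}{m'}\sum_{i=1}^{m'}|a_{k_i}^*(Z-xx^*)a_{k_i}|\qquad\text{for all }x\in\C^n,\ Z\succeq0 .
\]
Hence~\eqref{eq:PL}, run on these intensities alone, has error at most $\frac{2C_0}{m'}\sum_i|e_{k_i}|$.
\end{theorem}

Lifting can also be avoided.
Write $\ph(w)=w/|w|$, with $\ph(0)=1$, and $\dist(z,x)=\min_{|c|=1}\|z-cx\|_2$.
Put $\lambda^2=\frac1m\sum_ky_k$, and let $z_0$ be an eigenvector of norm $\lambda$ for the smallest eigenvalue of
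\[
\widehat Y=\frac1m\sum_k\bigl(4e^{-y_k/\lambda^2}-1\bigr)a_ka_k^* .
\]
Then run gradient descent on the amplitude loss, as in~\cite{ZZLC}, with $\odot$ the entrywise product:
\begin{equation}\label{eq:iter}
z_{t+1}=z_t-\frac1mA^*\bigl(Az_t-\sqrt y\odot\ph(Az_t)\bigr).
\end{equation}

\begin{theorem}\label{thm:fast}
On the event $\mE$ of Theorem~\ref{thm:main}, for every $x\ne0$ and noiseless data,
$\dist(z_t,x)\le(3/4)^t\|x\|_2$ for all $t\ge0$.
\end{theorem}

All three results follow from one statement about the matrix $WD$.
A \emph{frame} is an $N\times2$ matrix whose columns are orthonormal and lie in $V$.
For any $X\in\C^{N\times2}$, let $\nu_X$ be the empirical distribution of the $m$ rows of $WDX$.
Let $\gamma$ be the standard complex Gaussian measure on $\C^2$, and $\Was$ the quadratic Wasserstein distance.

\begin{theorem}\label{thm:gauss}
In the setting of Section~\ref{sec:setup}, under Assumption~\ref{ass:mask}, let $\eps>0$ and $\omega\ge1$.
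If~\eqref{eq:rate} holds with a sufficiently large $C=C(\eps,M)$, then with probability at least $1-N^{-\omega}$,
\[
\Was(\nu_X,\gamma)\le\eps\qquad\text{for every frame }X.
\]
\end{theorem}

Some comments on the scope of these results follow.

\begin{enumerate}
\item \textbf{Previous Results:}
For pixelated objects, $\Omega=\G$, and fixed $\omega$, condition~\eqref{eq:rate} asks for $K\ge C'\log n$ mask cells per pixel.
We thus use the same order of mask values and intensities as~\cite{HL}, in one exposure instead of $\log n$.
Unlike the guarantees of~\cite{HL,CJWX}, ours holds for all signals at once.
It also gives the error bound $100\|e\|_2/\sqrt m$, with no logarithm.
The acquisition differs from~\eqref{eq:multi}, since our mask must be finer than the object.

\item \textbf{Optimality:}
Appendix~\ref{ap:lower} shows that, for pixelated objects, every mask that satisfies~\eqref{eq:lower} and $\|A\|_\op^2\le2m$ has $N\ge cn\log n$ cells.
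It also shows that, for random masks and a detector made of consecutive frequencies, $m\ge c\mu n\log n$ can be necessary however fine the mask is.
So~\eqref{eq:rate} is sharp in the worst case over $V$ and $\Omega$ when $N$ is polynomial in $n$.
These bounds concern uniform stability, not uniqueness.
The order $n$ in Theorem~\ref{thm:linear} is optimal by counting dimensions.

\item \textbf{Detector Geometry:}
The set $\Omega$ is arbitrary.
It may omit a beamstop or a wedge, or cover only a small aperture, provided that~\eqref{eq:rate} holds.

\item \textbf{Random Convolutions:}
Take $\G=\mathbb Z_N$, a standard complex Gaussian mask, and the first $n$ normalized characters as the columns of $U$.
Then $Ax$ is the cyclic convolution of the zero-padded vector $x$ with a standard complex Gaussian filter, restricted to $\Omega$.
Theorems~\ref{thm:main} and~\ref{thm:fast} therefore recover all signals in the model of~\cite{QZEW} from $\mathcal O(n\log n)$ intensities, with no signal-dependent factor.

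\item \textbf{Model Error and Cost:}
Let $\Omega=\G$ and $|d_j|=1$.
For an arbitrary object $f\in\C^N$ and $x=U^*f$, the part of $f$ outside $V$ acts as an error with $\|e\|_1/N\le2\|f\|_2\|f-Ux\|_2$, to which~\eqref{eq:robust} applies.
For pixelated and band-limited objects, one step of~\eqref{eq:iter} costs $\mathcal O(N\log N)$ operations.

\item \textbf{Constants:}
We have not optimized the numerical constants.
The constant $C$ comes from a compactness argument and is not explicit.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $M$.
The Frobenius norm is $\|\cdot\|_F$, the rows of $X\in\C^{N\times2}$ are $X_j$, and $|\cdot|$ is the Euclidean norm on $\C^2$.
The law of one mask entry is $\pi$.
Set
\[
\kappa:=\frac{\mu n}N=\max_j\|u_j\|_2^2,\qquad \Lambda:=\frac Nm\ge1,\qquad
\beta:=\kappa\Lambda=\frac{\mu n}m,\qquad F:=\frac W{\sqrt m}.
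\]
The only properties of $W$ that we use are
\begin{equation}\label{eq:W}
|W_{kj}|=1,\qquad \|F\|_\op^2\le\Lambda,\qquad \|W\odot W\|_\op^2\le8N .
\end{equation}
The last holds because the map $k\mapsto2k$ is at most eight-to-one on $\G$.
The letter $p$ always denotes a number with $p\ge\max\{2,\log N\}$.
Eventually $p\asymp\omega\log N$, so that~\eqref{eq:rate} says that $\beta p$ is small.

\subsection{Preliminaries}

\subsubsection{Gaussian Approximation}

Convergence in $\Was$ is equivalent to weak convergence together with convergence of second moments.
It is also equivalent to convergence of the integrals of all continuous functions of at most quadratic growth~\cite[Definition~6.8 and Theorem~6.9]{Vil}.

\begin{lemma}\label{lm:test}
For every $\eps>0$ there are $a,\eps'>0$ and continuous functions $\psi_1,\dots,\psi_q$ on $\C^2$, with $|\psi_l(z)|\le1+|z|^2$, such that every probability measure $\nu$ with finite second moment satisfies
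\[
\Was(\nu,\gamma)\le\eps'\ \Longrightarrow\ \max_{l\le q}\int\psi_l\,\mathrm d(\nu-\gamma)\le a\ \Longrightarrow\ \Was(\nu,\gamma)\le\eps .
\]
\end{lemma}

\begin{proof}
Take a countable convergence-determining family of continuous functions bounded by $1$.
Add $|z|^2$, close the family under negation, and enumerate it.
If the second implication failed for every $q$ with $a=1/q$, the counterexamples would converge to $\gamma$ weakly and in second moment, which is a contradiction.
Once $q$ and $a$ are fixed, $\eps'$ exists by continuity.
\end{proof}

\begin{lemma}\label{lm:clt}
For every $\eps>0$ there is $\delta=\delta(\eps,M)>0$ with the following property.
Let $(\mF_i)$ be a finite filtration.
Let $d_i^\circ$ be $\mF_{i+1}$-measurable and independent of $\mF_i$, with law $\pi$.
Let $c_i\in\C^2$ be $\mF_i$-measurable row vectors with
\[
\max_i|c_i|\le\delta,\qquad \Bigl\|\sum_ic_i^*c_i-I_2\Bigr\|_F\le\delta,\qquad
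\E\Bigl\|\sum_ic_i^\top c_i\Bigr\|_F\le\delta ,
\]
the first two almost surely.
Then the law of $S=\sum_id_i^\circ c_i$ is within $\eps$ of $\gamma$ in $\Was$.
\end{lemma}

\begin{proof}
Consider any sequence of such arrays with $\delta\to0$ and $M$ fixed.
For $w\in\C^2$, the martingale $\operatorname{Re}(Sw)$ has total conditional variance
\[
\tfrac12\sum_i|c_iw|^2+\tfrac12\operatorname{Re}\Bigl(\E[(d_1^\circ)^2]\sum_i(c_iw)^2\Bigr),
\]
which tends to $|w|^2/2$ in probability.
Its conditional third absolute moments sum to $\mathcal O(\delta)$.
The martingale central limit theorem with a constant limiting variance~\cite[Corollary~3.1 and the remarks after it]{HH} and the Cram\'er--Wold device show that $S$ converges weakly to $\gamma$.
Also $\E|S|^2=\E\sum_i|c_i|^2\to2$, so the convergence holds in $\Was$.
\end{proof}

\subsubsection{Concentration Inequalities}

The letter $\mB$ denotes an event of positive probability that is determined by the mask.
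We use the following device repeatedly.
If $Y\ge0$ is a function of the mask, then
\begin{equation}\label{eq:device}
\E[Y^2\mid\mB]\le a^2+b^2\log\frac1{\PP(\mB)}\ \text{ for all }\mB
\quad\Longrightarrow\quad \|Y\|_{L^p}\lesssim a+b\sqrt p .
\end{equation}
Indeed, the choice $\mB=\{Y^2>a^2+b^2t\}$ shows that this event has probability at most $e^{-t}$.

\begin{lemma}\label{lm:conc}
Under Assumption~\ref{ass:mask}, the following hold.
\begin{enumerate}
\item[(i)] For every linear map $\Gamma$ from $\C^N$ to a Hilbert space and every $\mB$,
\[
\E[\|\Gamma d\|^2\mid\mB]\lesssim\|\Gamma\|_F^2+\|\Gamma\|_\op^2\log(1/\PP(\mB)).
\]
\item[(ii)] For fixed $n\times n$ matrices $S_j$, the $L^p$ norm of $\|\sum_jd_jS_j\|_\op$ is
\[
\lesssim\sqrt p\,\Bigl(\Bigl\|\sum_jS_jS_j^*\Bigr\|_\op+\Bigl\|\sum_jS_j^*S_j\Bigr\|_\op\Bigr)^{1/2}.
\]
\item[(iii)] If $\kappa p\le1$, then $\Delta_0:=\|U^*D^*DU-I\|_\op$ satisfies $\|\Delta_0\|_{L^p}\lesssim\sqrt{\kappa p}$.
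\end{enumerate}
\end{lemma}

\begin{proof}
The mask is a centered sub-Gaussian vector in $\mathbb R^{2N}$.
By~\cite{HKZ}, $\|\Gamma d\|^2\lesssim\|\Gamma\|_F^2+t\|\Gamma\|_\op^2$ outside an event of probability $e^{-t}$.
Integrating this tail gives (i).
Part (ii) is the Laplace transform bound for sub-Gaussian matrix series~\cite[Corollary~3.7]{Tro}.
It is applied to the Hermitian dilations of the $S_j$, separately for the real and imaginary parts of $d$.
Part (iii) is the subexponential matrix Bernstein inequality~\cite[Theorem~6.2]{Tro} for $\pm\sum_j(|d_j|^2-1)u_ju_j^*$.
Its variance and scale parameters are both $\lesssim\kappa$, because $\sum_ju_ju_j^*=I$.
\end{proof}

We also need the weighted Pinsker inequalities of Bolley and Villani~\cite[Theorem~2.1]{BV}.
Under Assumption~\ref{ass:mask}, every probability measure $\pi'$ with relative entropy $h$ with respect to $\pi$ satisfies
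\begin{equation}\label{eq:pinsker}
\int|z|\,\mathrm d|\pi'-\pi|\lesssim\sqrt h,\qquad \int|z|^2\,\mathrm d|\pi'-\pi|\lesssim\sqrt h+h .
\end{equation}

\subsection{Multiscale Coding}

Fix an accuracy $\eta\in(0,1/10]$.
Put $\tau_s=2^{-s}\sqrt\kappa$, and let $s_*$ be the least integer with $2^{-s_*}\le\eta/\sqrt N$.
We write $\Ent$ for Shannon entropy and $\Theta_{\le s}=(\Theta_1,\dots,\Theta_s)$.

\begin{lemma}\label{lm:code}
There is a finite set $\mC$ of codes $\Theta=(\Theta_1,\dots,\Theta_{s_*})$ and a map from the frames onto $\mC$.
Each code determines a partition of $\G$ into possibly empty sets $J_1,\dots,J_{s_*}$ and a matrix $\tX\in\C^{N\times2}$, with the following properties.
\begin{enumerate}
\item[(a)] If $\Theta$ is the code of $X$, then $|X_j-\tX_j|\le2\eta\bigl(|X_j|+\sqrt{\kappa/N}\bigr)$ and $|\tX_j|\le3\sqrt\kappa$ for all $j$.
In particular $\|X-\tX\|_F\le5\eta$ and $\|\tX\|_F\le2$.
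\item[(b)] The set $J_s$ and the rows $\tX_j$, $j\in J_s$, are determined by $\Theta_{\le s}$.
These rows satisfy $|\tX_j|\le4\tau_s/\eta$.
\item[(c)] Every random element of $\mC$ satisfies $\sum_s4^{-s}\Ent(\Theta_{\le s})\lesssim\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We approximate a unit vector $w\in V$ by matching pursuit.
Start with the residual $r=w$, which satisfies $\|r\|_\infty\le\tau_0$.
In stage $s=1,\dots,s_*$, repeat the following step while $\|r\|_\infty>\tau_s$.
Take the first pair $(j,\sigma)\in\G\times\{\pm1,\pm\mathrm i\}$ with $\operatorname{Re}(\bar\sigma r_j)\ge\tau_s/\sqrt2$, record it, and replace $r$ by
\[
r-\frac{\sigma\tau_s}{\sqrt2\,\kappa}\,Uu_j .
\]
Since $r\in V$, we have $(Uu_j)^*r=r_j$, and $\|Uu_j\|_2^2\le\kappa$.
So each step lowers $\|r\|_2^2$ by at least $\tau_s^2/\kappa-\tau_s^2/(2\kappa)=4^{-s}/2$.
The number $\ell_s$ of pairs recorded in stage $s$ therefore obeys
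\begin{equation}\label{eq:lengths}
\sum_s4^{-s}\ell_s\le2 .
\end{equation}

Apply this to both columns of $X$, and let $\Theta_s$ consist of the two words recorded in stage $s$.
Let $\mC$ be the set of codes that occur; it is finite by~\eqref{eq:lengths}.
Summing the recorded updates, we obtain from $\Theta_{\le s}$ a matrix $X^{(s)}$ with $|X_j-X_j^{(s)}|\le\sqrt2\tau_s$ for all $j$, where $X^{(0)}=0$.
Assign $j$ to $J_s$ for the least $s$ with $|X_j^{(s)}|\ge\sqrt2\tau_s/\eta$, and to $J_{s_*}$ if there is no such $s$.
For $j\in J_s$, put $\tX_j=X_j^{(s)}$.

If the threshold was reached, then $|X_j-\tX_j|\le\eta|\tX_j|$, and hence $|X_j-\tX_j|\le2\eta|X_j|$.
Otherwise $|X_j-\tX_j|\le\sqrt2\tau_{s_*}\le2\eta\sqrt{\kappa/N}$.
Also $|\tX_j|\le\sqrt{2\kappa}+\sqrt2\tau_1\le3\sqrt\kappa$.
This proves (a).
For $j\in J_s$ the threshold was not reached at stage $s-1$, so
\[
|\tX_j|\le\sqrt2\tau_{s-1}/\eta+\sqrt2(\tau_{s-1}+\tau_s)\le4\tau_s/\eta,
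\]
which gives (b).

Ending each word with a stop symbol gives a prefix-free encoding of $\Theta_s$ over $4N+1$ letters.
Thus $\Ent(\Theta_s)\le\E(\ell_s+\ell_s'+2)\log(4N+1)$, where $\ell_s$ and $\ell_s'$ are the two word lengths.
Subadditivity gives $\sum_s4^{-s}\Ent(\Theta_{\le s})\le\frac43\sum_s4^{-s}\Ent(\Theta_s)$, and (c) follows from~\eqref{eq:lengths}.
\end{proof}

In~\eqref{eq:lengths}, all scales draw on the same unit of energy.
This is why the number of scales does not enter the sampling rate.

\subsection{Adaptive Revealing of the Mask}

The next proposition is the core of the proof.
Even if the code is chosen after seeing the mask, the coded signal acts almost as if it met fresh mask entries one at a time.

\begin{proposition}\label{prop:reveal}
Let $\PP(\mB)=e^{-t}$, and let $\Theta\in\mC$ be any measurable function of the mask, with associated matrix $\tX$.
Put
\[
\zeta^2:=\eta^{-2}\kappa\,(t+\log N).
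\]
Work under $\PP(\,\cdot\mid\mB)$, with additional independent randomness.
There are a filtration $(\mF_i)$, a random enumeration $j_1,\dots,j_N$ of $\G$, and random variables $d_i^\circ$ such that:
\begin{enumerate}
\item[(i)] $j_i$ and $\tX_{j_i}$ are $\mF_i$-measurable;
\item[(ii)] $d_i^\circ$ is $\mF_{i+1}$-measurable, is independent of $\mF_i$, and has law $\pi$;
\item[(iii)] every deterministic matrix $R$ with columns $(r_j)_{j\in\G}$ satisfies
\[
\E\Bigl\|RD\tX-\sum_id_i^\circ\,r_{j_i}\tX_{j_i}\Bigr\|_F^2\lesssim\zeta^2\|R\|_\op^2+\zeta\max_j\|r_j\|_2^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1. The Order.}
List $J_1$, then $J_2$, and so on, each according to a fixed ordering of $\G$.
Let $s_i$ be the level with $j_i\in J_{s_i}$.
Let $\mF_i$ be generated by the finite sequence $\Theta_{\le s_i}$ and by $d_{j_1},\dots,d_{j_{i-1}}$, and let $\mF_{N+1}$ be generated by the whole mask.
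By Lemma~\ref{lm:code}(b), these $\sigma$-fields increase and (i) holds.

\textbf{Step 2. The Entropy Budget.}
Let $\pi_i$ be the conditional law of $d_{j_i}$ given $\mF_i$, and let $h_i$ be its relative entropy with respect to $\pi$.
We claim that, for each $s$,
\begin{equation}\label{eq:budget}
\E\sum_{i:\,s_i\le s}h_i\le t+\Ent(\Theta_{\le s}).
\end{equation}
The event $\{s_i\le s\}$ belongs to $\mF_i$ and is also determined by $\Theta_{\le s}$.
On this event, the variables that generate $\mF_i$ are functions of $(\Theta_{\le s},d_{j_1},\dots,d_{j_{i-1}})$.
By convexity of relative entropy, the left side of~\eqref{eq:budget} can only increase if we condition on these latter variables instead.

Now fix a value $\theta$ of $\Theta_{\le s}$, and let $q_\theta>0$ be its probability given $\mB$.
Given this value, the enumeration of $J_1\cup\dots\cup J_s$ is deterministic.
The law of the mask is the product measure conditioned on an event of probability $e^{-t}q_\theta$, so its relative entropy is $t+\log(1/q_\theta)$.
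By the chain rule, this number bounds the expected sum of the conditional relative entropies of the entries in $J_1\cup\dots\cup J_s$.
Averaging over $\theta$ proves~\eqref{eq:budget}.

Together with parts (b) and (c) of Lemma~\ref{lm:code}, this gives
\begin{equation}\label{eq:weighted}
\E\sum_i|\tX_{j_i}|^2h_i\le\frac{16\kappa}{\eta^2}\sum_s4^{-s}\bigl(t+\Ent(\Theta_{\le s})\bigr)\lesssim\zeta^2 .
\end{equation}

\textbf{Step 3. The Coupling.}
Take independent auxiliary uniform variables, one for each $i$, and add the first $i-1$ of them to $\mF_i$.
This does not change $\pi_i$.
Given $\mF_i$, use the $i$-th auxiliary variable to couple $d_{j_i}$ maximally to a variable $d_i^\circ$ of law $\pi$.
Then (ii) holds.
Write
\[
d_{j_i}=d_i^\circ+b_i+\xi_i,\qquad b_i:=\E[d_{j_i}\mid\mF_i].
\]
The $\xi_i$ are martingale differences.
On the event $d_{j_i}\ne d_i^\circ$, the two variables have conditional subprobability laws $(\pi_i-\pi)_+$ and $(\pi-\pi_i)_+$.
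So~\eqref{eq:pinsker} gives
\[
|b_i|^2\lesssim h_i,\qquad
\E[|\xi_i|^2\mid\mF_i]\le2\int|z|^2\,\mathrm d|\pi_i-\pi|\lesssim\sqrt{h_i}+h_i .
\]

The matrix $\sum_ib_ir_{j_i}\tX_{j_i}$ equals $R$ times the matrix whose $j_i$-th row is $b_i\tX_{j_i}$.
By~\eqref{eq:weighted}, its expected squared Frobenius norm is $\lesssim\zeta^2\|R\|_\op^2$.
The terms $\xi_ir_{j_i}\tX_{j_i}$ are orthogonal in $L^2$.
By the Cauchy--Schwarz inequality, \eqref{eq:weighted}, and $\|\tX\|_F\le2$,
\[
\E\Bigl\|\sum_i\xi_ir_{j_i}\tX_{j_i}\Bigr\|_F^2
\lesssim\max_j\|r_j\|_2^2\ \E\sum_i|\tX_{j_i}|^2(\sqrt{h_i}+h_i)
\lesssim(\zeta+\zeta^2)\max_j\|r_j\|_2^2 .
\]
Since $\|r_j\|_2\le\|R\|_\op$, part (iii) follows.
\end{proof}

\begin{corollary}\label{cor:linear}
For every deterministic matrix $R$ with columns $(r_j)_{j\in\G}$,
\[
\Bigl\|\max_{\Theta\in\mC}\|RD\tX\|_F\Bigr\|_{L^p}\lesssim\max_j\|r_j\|_2+\eta^{-1}\sqrt{\kappa p}\,\|R\|_\op .
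\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:reveal} to a maximizing code and an arbitrary $\mB$.
By orthogonality, $\E\|\sum_id_i^\circ r_{j_i}\tX_{j_i}\|_F^2\le4\max_j\|r_j\|_2^2$.
As $\zeta\le1+\zeta^2$, the conditional second moment of the maximum is $\lesssim\max_j\|r_j\|_2^2+\zeta^2\|R\|_\op^2$.
Now use~\eqref{eq:device}.
\end{proof}

\subsection{Gaussian Approximation for Coded Frames}

\begin{proposition}\label{prop:coded}
For every $\eps>0$ there are $q=q(\eps)$ and $\eta_0=\eta_0(\eps,M)>0$ with the following property.
If $\eta\le\eta_0$ and $\beta p$ is sufficiently small in terms of $\eps,\eta,M$, then
\[
\PP\Bigl(\max_{\Theta\in\mC}\Was(\nu_{\tX},\gamma)>\eps\Bigr)\le qe^{-p}.
\]
\end{proposition}

\begin{proof}
Take $a,\eps',\psi_1,\dots,\psi_q$ from Lemma~\ref{lm:test}.
Fix $l$, and let $\mB$ be the event that $\int\psi_l\,\mathrm d(\nu_{\tX}-\gamma)>a$ for some code.
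It suffices to show that $\PP(\mB)<e^{-p}$.

Suppose not.
Let $\Theta$ be the first such code, and apply Proposition~\ref{prop:reveal}; here $\zeta^2\le2\eta^{-2}\kappa p$.
Draw $k$ uniformly from $\Omega$, independently of everything else, and add it to every $\mF_i$.
The law $\bar\nu$ of the row $(WD\tX)_k$ is the mean of $\nu_{\tX}$ given $\mB$.
Hence $\int\psi_l\,\mathrm d(\bar\nu-\gamma)>a$, and so
\begin{equation}\label{eq:far}
\Was(\bar\nu,\gamma)>\eps' .
\end{equation}

Set $c_i=W_{kj_i}\tX_{j_i}$ and $S=\sum_id_i^\circ c_i$.
Proposition~\ref{prop:reveal}(iii) with $R=F$, whose columns are unit vectors, gives
\begin{equation}\label{eq:close}
\E|(WD\tX)_k-S|^2\lesssim\Lambda\zeta^2+\zeta\lesssim\eta^{-2}\beta p+\eta^{-1}\sqrt{\beta p}.
\end{equation}
Lemma~\ref{lm:code}(a) gives $|c_i|\le3\sqrt\beta$ and $\|\sum_ic_i^*c_i-I_2\|_F=\|\tX^*\tX-I_2\|_F\le15\eta$.
Averaging over $k$ and using the last bound in~\eqref{eq:W}, we also get
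\[
\E\Bigl\|\sum_ic_i^\top c_i\Bigr\|_F^2=\E\Bigl\|\sum_jW_{kj}^2\tX_j^\top\tX_j\Bigr\|_F^2
\le8\Lambda\,\E\sum_j|\tX_j|^4\lesssim\beta .
\]
If $\eta$ is small and then $\beta p$ is small, Lemma~\ref{lm:clt} puts the law of $S$ within $\eps'/2$ of $\gamma$, and~\eqref{eq:close} puts it within $\eps'/2$ of $\bar\nu$.
This contradicts~\eqref{eq:far}.
\end{proof}

\subsection{The Coding Error}

It remains to show that $FD(X-\tX)$ is small.
Bounding $F$ by its operator norm would lose a factor $\sqrt{N/m}$, which is too much for a small detector.
We use the linear structure of $V$ instead.
Put $B=F^*F-I$.
This matrix has zero diagonal, operator norm at most $\Lambda$, and columns of squared norm at most $\Lambda$.
Let $\mathcal K$ consist of the unit vectors of $V$ and the columns of all coded matrices $\tX$, and set
\[
\Delta:=\sup_{w\in\mathcal K}\|U^*D^*BDw\|_2 .
\]

\begin{proposition}\label{prop:offdiag}
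There is $c=c(M)>0$ such that $\|\Delta\|_{L^p}\lesssim\eta^{-1}\sqrt{\beta p}$ whenever $\beta p\le c\eta^2$.
\end{proposition}

\begin{proof}
\textbf{Step 1. Decoupling.}
Let $D'=\diag(d')$ be an independent copy of $D$, and let $P$ be the coordinate projection onto a uniformly random subset $J$ of $\G$.
Since $B$ has zero diagonal, $D^*BD=4\,\E_J[PD^*BD(I-P)]$.
For fixed $J$, the matrix in brackets has the same law as the conditional expectation of $D'^*BD$ given $(d'_j)_{j\in J}$ and $(d_j)_{j\notin J}$.
Put $R=U^*D'^*B$, with columns $r_j$.
Jensen's inequality gives
\[
\|\Delta\|_{L^p}\le4\Bigl\|\,\|RDU\|_\op+\max_{\Theta\in\mC}\|RD\tX\|_F\Bigr\|_{L^p}.
\]
Condition on $D'$.
Apply Lemma~\ref{lm:conc}(ii) to $RDU=\sum_jd_jr_ju_j^*$, and Corollary~\ref{cor:linear} to the second term.
With
\[
\rho:=\max_j\|r_j\|_2,\qquad
\sigma^2:=\Bigl\|\sum_j\|r_j\|_2^2\,u_ju_j^*\Bigr\|_\op=\sup_{w\in V,\ \|w\|_2=1}\ \sum_j|w_j|^2\|r_j\|_2^2,
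\]
we obtain
\begin{equation}\label{eq:three}
\|\Delta\|_{L^p}\lesssim\eta^{-1}\sqrt{\kappa p}\,\bigl\|\|R\|_\op\bigr\|_{L^p}+\|\rho\|_{L^p}+\sqrt p\,\|\sigma\|_{L^p}.
\end{equation}

\textbf{Step 2. Operator and Column Norms.}
Let $\Delta_0'$ and $\Delta'$ be the copies of $\Delta_0$ and $\Delta$ built from $D'$.
Then $\|D'U\|_\op^2\le1+\Delta_0'$ and $\|FD'U\|_\op^2\le1+\Delta_0'+\Delta'$.
Also $\|R\|_\op\le\sqrt\Lambda\,\|FD'U\|_\op+\|D'U\|_\op$.
By Lemma~\ref{lm:conc}(iii),
\[
\bigl\|\|R\|_\op\bigr\|_{L^p}\lesssim\sqrt\Lambda\,\bigl(1+\|\Delta\|_{L^p}^{1/2}\bigr).
\]
The map $d'\mapsto r_j^*=\sum_iB_{ji}d_i'u_i^*$ is linear, with squared Frobenius norm at most $\kappa\Lambda=\beta$.
Lemma~\ref{lm:conc}(i) and~\eqref{eq:device} bound the $L^p$ norm of $\|r_j\|_2$ by a multiple of $\sqrt{\beta p}$.
Since $N^{1/p}\le e$, it follows that $\|\rho\|_{L^p}\lesssim\sqrt{\beta p}$.

\textbf{Step 3. The Variance.}
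The bound $\sigma\le\rho$ would cost a second logarithm, so we use the code again.
Every unit vector of $V$ is a column of a frame $X$, and Lemma~\ref{lm:code}(a) gives $|X_j|\le2|\tX_j|+\sqrt{\kappa/N}$.
Hence
\[
\sigma^2\le8\widetilde\sigma^2+2\kappa\rho^2,\qquad
\widetilde\sigma^2:=\max_{\Theta\in\mC}\sum_j|\tX_j|^2\|r_j\|_2^2 .
\]
The part of the last sum over $J_s$ equals $\|\Gamma_s d'\|_F^2$, where the linear map
\[
\Gamma_s d'=\diag\bigl(|\tX_j|\mathbf 1_{j\in J_s}\bigr)\,B\,\diag(d')\,U
\]
is determined by $\Theta_{\le s}$.
Because $\|\diag(d')U\|_F\le\sqrt\kappa\|d'\|_2$, it satisfies
\[
\|\Gamma_s\|_\op\le\frac{4\tau_s}\eta\Lambda\sqrt\kappa=\frac{4\cdot2^{-s}\beta}\eta,\qquad
\|\Gamma_s\|_F^2\le\beta\sum_{j\in J_s}|\tX_j|^2 .
\]
Let $\mB$ be an event of probability $e^{-t}$ determined by $d'$, and let $\Theta$ be a maximizing code.
For each $s$, apply Lemma~\ref{lm:conc}(i) on each event $\mB\cap\{\Theta_{\le s}=\theta\}$, where $\Gamma_s$ is fixed.
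Averaging over $\theta$, summing over $s$, and using Lemma~\ref{lm:code}(c), we get
\[
\E[\widetilde\sigma^2\mid\mB]\lesssim\beta+\frac{\beta^2}{\eta^2}\sum_s4^{-s}\bigl(t+\Ent(\Theta_{\le s})\bigr)
\lesssim\beta+\frac{\beta^2}{\eta^2}(t+\log N).
\]
We may assume $c\le1$, so that $\kappa p\le\beta p\le\eta^2$.
Then~\eqref{eq:device} and Step~2 give $\|\sigma\|_{L^p}\lesssim\sqrt\beta$.

\textbf{Step 4. Conclusion.}
Inserting these bounds into~\eqref{eq:three} yields
\[
\|\Delta\|_{L^p}\le C_1\eta^{-1}\sqrt{\beta p}\,\bigl(1+\|\Delta\|_{L^p}^{1/2}\bigr),\qquad C_1=C_1(M).
\]
The left side is finite.
If $c$ is so small that $C_1\eta^{-1}\sqrt{\beta p}\le1/2$, this forces $\|\Delta\|_{L^p}\le1$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

Choose $\eps_1\in(0,1)$ and then $\eta\le\min\{\eta_0(\eps_1,M),1/10\}$ so that $\eps_1+\sqrt{36\eta+6\eps_1}\le\eps$.
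Put $p=\omega\log N+\log(q+3)+2$, where $q=q(\eps_1)$.
By~\eqref{eq:rate}, $\beta p$ is as small as we wish once $C$ is large.
We claim that, with probability at least $1-(q+3)e^{-p}\ge1-N^{-\omega}$,
\[
\max_{\Theta\in\mC}\Was(\nu_{\tX},\gamma)\le\eps_1,\qquad \Delta\le\eta,\qquad\Delta_0\le\eta,\qquad\kappa\|d\|_\infty^2\le1 .
\]
The first bound is Proposition~\ref{prop:coded}.
The next two follow from Proposition~\ref{prop:offdiag} and Lemma~\ref{lm:conc}(iii) by Markov's inequality.
The last fails with probability at most $2N\exp(-1/(\kappa M^2))\le e^{-p}$.

Assume these four bounds.
Let $X$ be a frame with coded matrix $\tX$, and let $w$ and $\widetilde w$ be corresponding columns.
By Lemma~\ref{lm:code}(a),
\[
\|D(w-\widetilde w)\|_2\le2\eta\bigl(\|DX\|_F+\sqrt\kappa\|d\|_\infty\bigr)\le5\eta ,
\]
so $\|D\widetilde w\|_2\ge1-6\eta$.
The first bound gives $\|FD\widetilde w\|_2\le1+\eps_1$.
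With $Q=D^*BD$, we conclude that
\begin{align*}
\|FD(w-\widetilde w)\|_2^2
&=\|D(w-\widetilde w)\|_2^2+w^*Qw-2\operatorname{Re}(w^*Q\widetilde w)+\|FD\widetilde w\|_2^2-\|D\widetilde w\|_2^2\\
&\le25\eta^2+3\Delta+(1+\eps_1)^2-(1-6\eta)^2\le18\eta+3\eps_1 .
\end{align*}
Matching rows gives $\Was(\nu_X,\nu_{\tX})\le\|FD(X-\tX)\|_F\le\sqrt{36\eta+6\eps_1}$.
The triangle inequality completes the proof.
\qed

\subsection{Dual Certificate and Proof of Theorem~\ref{thm:main}}\label{sec:cert}

Let $\mE$ be the event in Theorem~\ref{thm:gauss}, for an absolute constant $\eps\le10^{-5}$ that is also small enough for Section~\ref{sec:fast}.
Fix a mask in $\mE$.
The rest of the argument is deterministic, and follows the scheme used for Gaussian measurements in~\cite{CL,Hand}.

For orthonormal $x,v\in\C^n$ and $k$ uniform in $\Omega$, put $g=a_k^*x$ and $u=a_k^*v$.
These can be coupled to independent standard complex Gaussians $g_0,u_0$ so that
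\begin{equation}\label{eq:couple}
\E|g-g_0|^2+\E|u-u_0|^2\le\eps^2 .
\end{equation}
In particular $\E\bigl||g|^2-|g_0|^2\bigr|\le3\eps$, and the same holds for every unit linear combination of $g$ and $u$.
Since $\E|g_0|^4=2$ and $\eps+(2\alpha)^{1/4}\le1/10$, we also have
\begin{equation}\label{eq:upper}
\Bigl|\frac{\|Ax\|_2}{\sqrt m}-1\Bigr|\le\eps,\qquad
\frac1m\sum_{k\in S}|a_k^*x|^2\le\frac1{100}\qquad\text{if }\|x\|_2=1,\ |S|\le\alpha m .
\end{equation}
The first bound gives $\|A\|_\op^2\le2m$.

\textbf{Step 1. Injectivity in Rank Two.}
The variables $|g_0|^2$ and $|u_0|^2$ are independent standard exponentials.
For real $\lambda_1,\lambda_2$, the mean of $\bigl|\lambda_1|g_0|^2+\lambda_2|u_0|^2\bigr|$ is $(\lambda_1^2+\lambda_2^2)/(|\lambda_1|+|\lambda_2|)$ if the signs are opposite, and $|\lambda_1|+|\lambda_2|$ otherwise.
Hence every Hermitian $H$ of rank at most two satisfies
\begin{equation}\label{eq:ranktwo}
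\tfrac1m\|\mA(H)\|_1\ge(\tfrac12-3\eps)\|H\|_*\ge\tfrac13\|H\|_* .
\end{equation}

\textbf{Step 2. The Certificate.}
Let $\varphi(z)=4e^{-|z|^2}-1$.
This function is $4$-Lipschitz and bounded in modulus by $3$.
It satisfies $\E\varphi(g_0)=1$ and $\E\varphi(g_0)|g_0|^2=0$.
For a unit vector $x$, put $Y=\frac1m\sum_k\varphi(a_k^*x)a_ka_k^*$.
Any unit vector can be written as $w=c_1x+c_2v$ with $v$ a unit vector orthogonal to $x$, and then
\[
w^*Yw=\E\,\varphi(g)|c_1g+c_2u|^2 .
\]
The same expression with $g_0,u_0$ equals $|c_2|^2$.
By~\eqref{eq:couple}, the two differ by at most $9\eps+4\sqrt2\,\eps$.
Thus
\begin{equation}\label{eq:cert}
\|Y-(I-xx^*)\|_\op\le15\eps .
\end{equation}

\textbf{Step 3. Stability.}
Let $H=Z-cxx^*$ with $Z\succeq0$, $c\ge0$, and $\|x\|_2=1$, and put $r=\|\mA(H)\|_1/m$.
The matrix $H_\perp=(I-xx^*)H(I-xx^*)$ is positive semidefinite, and $H-H_\perp$ has rank at most two.
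Since $\tr(YH)\le3r$, inequality~\eqref{eq:cert} gives $\tr H_\perp\le3r+15\eps\|H\|_*$.
By~\eqref{eq:ranktwo} and $\|A\|_\op^2\le2m$, we have $\|H-H_\perp\|_*\le3(r+2\tr H_\perp)$.
Therefore
\[
\|H\|_*\le3r+7\tr H_\perp\le24r+105\eps\|H\|_*,
\]
which proves~\eqref{eq:lower}.

\textbf{Step 4. Outliers.}
Let $H=\widehat Z-xx^*$ and $|S|\le\alpha m$.
Optimality gives $\|\mA(H)-e\|_1\le\|e\|_1$.
Applying the triangle inequality on $S$ and on its complement, we get
\[
\|\mA(H)\|_1-2\sum_{k\in S}|a_k^*Ha_k|\le2\sum_{k\notin S}|e_k| .
\]
By~\eqref{eq:lower}, \eqref{eq:upper}, and the spectral decomposition of $H$, the left side is at least $(\frac1{25}-\frac2{100})m\|H\|_*$.
This proves~\eqref{eq:robust}.
\qed

\subsection{Proof of Theorem~\ref{thm:linear}}

We combine the small-ball method~\cite{KM} with Gaussian rounding, a device used in a similar way in~\cite{DL}.
Let $H=Z-xx^*$ with $Z\succeq0$ and $\|H\|_*=1$.
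Write $H=H_+-H_-$ for its decomposition into positive and negative parts, and put $s_k=a_k^*H_+a_k$ and $t_k=a_k^*H_-a_k$.
With $c=1/150$, let
\[
S=\{k\in\Omega:\ |s_k-t_k|\ge c(1+s_k+t_k)\}.
\]
By~\eqref{eq:lower}, the average of $|s_k-t_k|$ over $\Omega$ is at least $1/25$.
Indices outside $S$ contribute at most $3c=1/50$ to it.
By~\eqref{eq:upper}, a set of at most $\alpha m$ indices contributes at most $1/100$.
Hence $|S|>\alpha m$.

Fix an integer $q$ with $128/(c^2q)\le\alpha/4$.
For $\theta=(\theta_1,\dots,\theta_{2q})\in(\C^n)^{2q}$, define
\begin{gather*}
\widetilde s_k=\frac1q\sum_{i\le q}|a_k^*\theta_i|^2,\qquad \widetilde t_k=\frac1q\sum_{i>q}|a_k^*\theta_i|^2,\\
S_\theta=\{k\in\Omega:\ |\widetilde s_k-\widetilde t_k|\ge\tfrac c2(1+\widetilde s_k+\widetilde t_k)\}.
\end{gather*}
Membership in $S_\theta$ is decided by two quadratic inequalities in $4qn$ real parameters.
So this family of sets, which does not depend on $H$, has VC dimension $\mathcal O(n)$~\cite{GJ}.
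Let $m'\ge C_0n$ with $C_0$ large.
By the VC theorem~\cite[Theorem~8.3.23]{Ver} and the bounded differences inequality, with probability at least $1-e^{-c_0m'}$ the sample frequency of every $S_\theta$ is within $\alpha/4$ of $|S_\theta|/m$.
Fix such a sample.

Given $H$, let the $\theta_i$ be independent centered circular Gaussian vectors, with covariance $H_+$ for $i\le q$ and $H_-$ for $i>q$.
For each $k$, Chebyshev's inequality shows that, with probability at least $1-\alpha/4$,
\[
|\widetilde s_k-s_k|\le\tfrac c8s_k\qquad\text{and}\qquad|\widetilde t_k-t_k|\le\tfrac c8t_k .
\]
When these bounds hold, $k\in S$ implies $k\in S_\theta$, and $k\in S_\theta$ implies $|s_k-t_k|\ge c/2$.
Thus $\E_\theta|S_\theta|/m\ge3\alpha/4$, and the expected sample frequency of $S_\theta$ is at least $\alpha/2$.
It follows that at least a fraction $\alpha/4$ of the sample satisfies $|a_k^*Ha_k|\ge c/2$.
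This proves the inequality for any $C_0\ge8/(c\alpha)$.
The error bound follows from the triangle inequality, since $xx^*$ is feasible.
\qed

\subsection{Proof of Theorem~\ref{thm:fast}}\label{sec:fast}

By homogeneity, assume $\|x\|_2=1$.
Then $|\lambda-1|\le\eps$, and $g/\lambda$ is within $2\eps$ of $g_0$ in $L^2$.
The proof of~\eqref{eq:cert} therefore gives $\|\widehat Y-(I-xx^*)\|_\op\le21\eps$.
Comparing Rayleigh quotients, we find $1-|x^*z_0|^2/\lambda^2\le42\eps$, and so $\dist(z_0,x)\le10\sqrt\eps$.

It remains to show that one step $z\mapsto z^+$ contracts by $3/4$ within this distance.
The argument parallels Waldspurger's for Gaussian measurements~\cite{Wal}.
Rotate $x$ so that $x^*z\ge0$, and put $h=z-x$.
Write $z=(x^*z)(x+tv)$, where $v$ is a unit vector orthogonal to $x$ and
\[
0\le t\le\frac{\|h\|_2}{1-\|h\|_2}\le11\sqrt\eps .
\]
With $g,u$ as in Section~\ref{sec:cert}, put $\chi=|g|\ph(g+tu)-g$.
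By~\eqref{eq:iter} and~\eqref{eq:upper},
\begin{equation}\label{eq:step}
\|z^+-x\|_2\le3\eps\|h\|_2+(1+\eps)\|\chi\|_{L^2}.
\end{equation}

Below, $o(1)$ denotes a quantity that tends to zero with $\eps$, uniformly in everything else.
Consider the event
\[
|g_0|\ge2\eps^{1/8},\qquad|g-g_0|\le\eps^{1/4},\qquad|u|\le\eps^{-1/4}.
\]
Its complement has probability $o(1)$.
We always have $|\chi|\le2t|u|$, so by~\eqref{eq:couple} the complement contributes $o(1)\,t$ to $\|\chi\|_{L^2}$.
On the event itself, $t|u|/|g|\le11\eps^{1/8}$ and $|\ph g-\ph g_0|\le\eps^{1/8}$.
Bounding the angle between $g$ and $g+tu$ by its tangent, we obtain
\[
|\chi|\le\frac{t\,|\operatorname{Im}(u\,\overline{\ph g})|}{1-11\eps^{1/8}}
\le t\,\frac{|\operatorname{Im}(u_0\overline{\ph g_0})|+|u-u_0|+\eps^{1/8}|u_0|}{1-11\eps^{1/8}} .
\]
The first term in the numerator has second moment $1/2$.
Hence $\|\chi\|_{L^2}\le(2^{-1/2}+o(1))\,t$.
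Since $2^{-1/2}<3/4$, inequality~\eqref{eq:step} gives $\|z^+-x\|_2\le\frac34\|h\|_2$ when $\eps$ is a small enough absolute constant.
\qed

\section{Discussion}

For objects in a known incoherent subspace, repeated exposures are not needed for stable coded diffraction imaging.
For pixelated objects, about $\log n$ mask cells per pixel are necessary and sufficient for uniform stability from one pattern.
Once the mask is this fine, the detector may read any prescribed $C n\log N$ frequencies, or $\mathcal O(n)$ random ones.

Three questions remain open here.
The first is whether $\log N$ in~\eqref{eq:rate} can be replaced by $\log n$ for superpolynomially fine masks.
The second is whether a bounded number of cells per pixel suffices for one fixed flat object; our lower bounds use objects concentrated on single pixels.
The third is to find the sharp rate for partially coherent fields, where $xx^*$ is replaced by a matrix of growing rank.

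\appendix
\section{Lower Bounds}\label{ap:lower}

Let the columns of $U$ be the normalized indicators of $n$ disjoint translates of a box with $K$ cells.
Then $\mu n=N/K$, and $\mu=1$ if the boxes tile $\G$.
For $b\ge1$, call the measurements \emph{$b$-stable} if
\[
\|xx^*-zz^*\|_*\le\frac bm\|\mA(xx^*-zz^*)\|_1\qquad\text{for all }x,z\in\C^n .
\]
Theorem~\ref{thm:main} gives $25$-stability.

\begin{proposition}
For this subspace, the following hold.
\begin{enumerate}
\item[(a)] Let the mask and the set $\Omega$ be arbitrary.
If the measurements are $b$-stable and $\|A\|_\op^2\le2m$, then
\[
N\ge\frac{\mu n\log n}{8\log(1+2b)} .
\]
\item[(b)] Let $\G=\mathbb Z_N$ and $\Omega=\{0,\dots,m-1\}$, and let the mask satisfy Assumption~\ref{ass:mask}.
There are $c(b)>0$ and $n_0(b)$ such that, if $n\ge n_0(b)$ and $m\le c(b)\mu n\log n$, then the probability of $b$-stability is at most $e^{-n/8}$.
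\end{enumerate}
\end{proposition}

\begin{proof}
Let $y^{(i)}\in\mathbb R^m$ be the noiseless data of the $i$-th standard basis vector of $\C^n$, divided by $m$.
Stability implies
\begin{equation}\label{eq:sep}
\|y^{(i)}-y^{(i')}\|_1\ge2/b\qquad\text{for }i\ne i'.
\end{equation}

(a) Each $y^{(i)}$ is the restriction to $\Omega$ of a real trigonometric polynomial whose frequencies lie in the difference set of the box.
These restrictions form a real vector space of dimension at most $8K$, and $\|y^{(i)}\|_1\le2$.
Comparing volumes and using~\eqref{eq:sep}, we get $n\le(1+2b)^{8K}$.
Since $N=\mu nK$, the claim follows.

(b) Let the $i$-th interval start at $j_i$, and put
\[
p_i(k)=K^{-1/2}\sum_{j=0}^{K-1}d_{j_i+j}\,e^{-2\pi\mathrm ijk/N},\qquad
g_i=m^{-1/2}\bigl(p_i(k)\bigr)_{k\in\Omega}.
\]
The vectors $g_i$ are independent, $\E\|g_i\|_2^2=1$, and $y^{(i)}=|g_i|^2$ entrywise.
Moreover $\E|p_i(k)-p_i(k')|^2\le(2\pi K|k-k'|/N)^2$.

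Put $\delta=1/(54b)$.
Split $\Omega$ into $q\le1+m/(\delta\mu n)$ runs of at most $\lceil\delta N/K\rceil$ consecutive frequencies.
Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each run.
Then $\E\|g_i-\Pi g_i\|_2^2\le(2\pi\delta)^2$.
Call $i$ good if $\|g_i\|_2\le2$ and $\|g_i-\Pi g_i\|_2\le4\pi\delta$.
By Markov's inequality, each index is good with probability at least $1/2$.
By Hoeffding's inequality, at least $n/4$ indices are good, outside an event of probability $e^{-n/8}$.

Suppose that this many are good and that the measurements are $b$-stable.
For distinct good $i$ and $i'$, inequality~\eqref{eq:sep} gives $2/b\le4\|g_i-g_{i'}\|_2$.
Hence $\|\Pi g_i-\Pi g_{i'}\|_2\ge27\delta-8\pi\delta\ge\delta$.
These projections lie in a ball of radius $2$ in a space of real dimension $2q$, so $n/4\le(1+4/\delta)^{2q}$.
For large $n$, this forces $m>c(b)\mu n\log n$.
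\end{proof}

\end{document}
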